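# Memory and Function Values in Convex Quadratic Minimization with a Noisy Moreau–Yosida Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate gradient (CG) methods are applied to the Moreau–Yosida regularization because they need little memory, and some of them use function values as well as gradients. We determine what low memory costs and what function values gain when the evaluations carry small relative errors. The objective is a normalized convex quadratic in $n$ variables and the accuracy is $\varepsilon=n^{-K}$, where $K$ lies between a large constant and a small power of $n$. Gradients and values have independent Gaussian errors on the scales $\delta\|g\|$ and $\delta^2\|g\|^2$, where $g$ is the exact gradient and $\delta\le1$ is at least inverse polynomial in $n$. For fixed $\gamma\in(0,1/2]$ we prove three results. (i) With between $n^{1+\gamma}$ and $n^{2-\gamma}$ bits of memory and gradients alone, the optimal number of evaluations is $n^{\Theta(\sqrt K)}$. (ii) With the same memory and also function values, it is $n^{\Theta(\log K)}$. (iii) With $O(n^2\log(1/\varepsilon))$ bits, $O(n\log(1/\varepsilon))$ gradients suffice. Thus, as $K\to\infty$, both the cost of low memory and the gain from function values are superpolynomial. The lower bounds hold for all randomized algorithms and extend to worst-case relative tolerances.

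**Key Words.** Convex optimization; Moreau–Yosida regularization; Conjugate gradient method; Memory; Oracle complexity.

**MSC subject classifications.** 90C25, 90C60, 65K05.

## 1. Introduction

We study the problem

$$(P)\qquad \min_{x\in\mathbb R^n}f(x),$$

where the convex function $f$ is accessed through approximate evaluations of its Moreau–Yosida regularization $F$. Yuan, Wei and Li [19] solve (P) by a modified Polak–Ribière–Polyak method for $F$. Three features of their work motivate this paper. They prefer CG to quasi-Newton methods in order to save memory. They use values of $F$ in the search direction, and propose a comparison with methods such as [10] whose directions do not. Finally, their analysis uses a relative tolerance: the error in the proximal subproblem must be small compared with the squared step, which is of the order of the squared gradient.

In exact arithmetic, CG minimizes a convex quadratic in $n$ steps with a few stored vectors [8], and function values add no information. This suggests that low memory is free and that values are redundant, at least on quadratics. We show that both conclusions fail under relative errors.

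Let the accuracy be $\varepsilon=n^{-K}$, with $K$ between a large constant and a small power of $n$. For the normalized convex quadratics and Gaussian relative errors defined in Section 2, our results are as follows.

(i) With between $n^{1+\gamma}$ and $n^{2-\gamma}$ bits, the optimal number of gradient evaluations is $n^{\Theta(\sqrt K)}$.

(ii) If function values are also supplied, the optimal number is $n^{\Theta(\log K)}$.

(iii) A method that can store a few matrices needs only $O(n\log(1/\varepsilon))$ gradients.

For $K=\log n$, these counts are $n^{\Theta(\sqrt{\log n})}$, $n^{\Theta(\log\log n)}$ and $O(n\log^2n)$. The lower bounds cover every CG formula, line search and limited memory update that fits in $n^{2-\gamma}$ bits. They apply to every class of convex programs that contains these quadratics.

Woodworth and Srebro [17] asked how memory affects the oracle complexity of convex optimization. Marsden et al. [12] obtained the first superlinear query lower bound under a memory constraint, and stronger tradeoffs followed [2, 5, 13]. These results concern exact subgradients of nonsmooth functions, and their query bounds are polynomial in $n$. Superpolynomial bounds are known for feasibility problems with a separation oracle, by Blanchard [1] and Yu and Blanchard [18]. For quadratics, the limits of finite precision Krylov methods are studied in [14], and multiscale objectives in [9]. Memory lower bounds for regression from random samples appear in [16]. To our knowledge, ours are the first superpolynomial memory–query lower bounds for convex minimization with adaptively chosen first-order queries. They require an inexact oracle, unlike the bounds in [2, 5, 12, 13].

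Several ideas come from earlier work. The union bound over memory states goes back to Borodin and Cook [3]. Forcing an algorithm to rediscover null vectors is from [12], and nesting such tasks is from [1]. The reduction of adaptive queries to Krylov spaces by rotational invariance follows Chewi et al. [6], whose reduction allows about $\sqrt n$ queries. Our main new tool, Lemma 5.1, allows nearly $n$ queries and has a failure probability small enough to overcome nearly $n^2$ bits of memory. The upper bounds use the random rounding and recomputation technique of Saks and Zhou [15].

Section 2 gives the model and the main theorem. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_V$ is the orthogonal projector onto $V$.

## 2. Elements of the oracle model

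After scaling $f$, we may take the regularization parameter to be one:

$$F(x)=\min_z\Big\{f(z)+\tfrac12\|z-x\|^2\Big\},\qquad g(x)=\nabla F(x).\tag{2.1}$$

If the subproblem is solved with error $\tau$, the resulting approximations satisfy [7]

$$\|\tilde g-g(x)\|\le\sqrt{2\tau},\qquad |\tilde F-F(x)|\le\tau.\tag{2.2}$$

Let $\mathcal Q_n$ consist of the functions

$$f(x)=\tfrac12(x-x^*)^TH(x-x^*)+f^*,\qquad 0\preceq H\preceq I,\quad \|x^*\|\le1,\quad |f^*|\le1.$$

Then $F(x)=\frac12(x-x^*)^TA(x-x^*)+f^*$ with $A=H(I+H)^{-1}$. Every symmetric $A$ with $0\preceq A\preceq I/2$ arises in this way, and

$$F-f^*\le f-f^*\le2(F-f^*).\tag{2.3}$$

We model (2.2), with $\tau$ of order $\delta^2\|g(x)\|^2$, by

$$\tilde g=g(x)+\frac{\delta\|g(x)\|}{\sqrt n}\,\xi,\qquad \tilde F=F(x)+\frac{\delta^2\|g(x)\|^2}{\sqrt n}\,\xi_0.\tag{2.4}$$

Here $(\xi,\xi_0)$ is a fresh standard Gaussian vector in $\mathbb R^{n+1}$. The *gradient oracle* returns $\tilde g$. The *value oracle* returns both $\tilde g$ and $\tilde F$.

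An *$M$-bit algorithm* keeps a state in $\{0,1\}^M$ between queries and starts from a fixed state. Each query, and the output, is a measurable function of the state, the time and a random seed. The next state is a measurable function of these data and the real-valued answer. The seed and all computation between queries are free.

Let $T_g(M)$ and $T_{gF}(M)$ be the least numbers of queries to the two oracles with which an $M$-bit algorithm attains $f(x)-f^*\le\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal Q_n$.

**Theorem 2.1. (Main Theorem)** *Fix $\gamma\in(0,1/2]$ and $a\ge0$. There are positive constants $c,C,K_0,n_0$ with the following property. Suppose that*

$$n\ge n_0,\qquad K_0\le K\le n^{\gamma/100},\qquad \varepsilon=n^{-K},\qquad n^{-a}\le\delta\le1.$$

*If $n^{1+\gamma}\le M\le n^{2-\gamma}$, then*

$$n^{c\sqrt K}\le T_g(M)\le n^{C\sqrt K},\qquad n^{c\log K}\le T_{gF}(M)\le n^{C\log K}.$$

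*If $M\ge Cn^2\log(1/\varepsilon)$, then $T_g(M)\le Cn\log(1/\varepsilon)$.*

From now on, $n$ is sufficiently large, $2\le K\le n^{\gamma/100}$, and implied constants depend only on $\gamma$ and $a$.

We will use the Remez inequality [4, Theorem 5.1.1]. If a real polynomial of degree at most $t$ is bounded by one in absolute value on a subset of $[0,1]$ of measure at least $1-r^2$, then it is bounded on $[0,1]$ by the Chebyshev polynomial of degree $t$ evaluated at $(1+r^2)/(1-r^2)$. For $0<r\le1/2$, this bound is at most

$$\Big(\frac{1+r}{1-r}\Big)^t\le e^{3tr}.\tag{2.5}$$

## 3. A low-memory method

The method builds successively better approximations of $A$. When memory is short, it recomputes their entries on demand. Put $\ell=\log(1/\varepsilon)$. We first describe two tools.

### Measurements by averaging

**Lemma 3.1.** *Suppose that a bound $\|Ax\|\le\beta$ is known, where $\beta\ge1$. Let $0<\tau\le1$, and let $\|x\|,\beta,1/\tau\le\varepsilon^{-O(1)}$. With $O(\tau^{-2})$ queries and $O(n\ell)$ working bits, one can estimate every coordinate of $Ax$ within $\beta\tau$. With the value oracle, one can also estimate $x^TAx$ within $\beta^2\tau$. The failure probability is at most $e^{-n}$.*

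*Proof.* Query $Rx$ a total of $N$ times, and average $\tilde g/R$ and $2\tilde F/R^2$. For a sufficiently large $R=\varepsilon^{-O(1)}$, the biases caused by $x^*$ and $f^*$ are negligible and $\|g(Rx)\|/R\le2\beta$. The standard deviations are at most $2\beta/\sqrt{nN}$ per coordinate and $8\beta^2/\sqrt{nN}$, respectively. The Gaussian tail bound gives the claim. □

### Linear algebra without storing a matrix

The next fact is standard; see [11] for faster algorithms.

**Lemma 3.2.** *Suppose that the entries of $n\times n$ matrices are $O(\ell)$-bit fixed-point numbers supplied by a subroutine. An entry of a product of two such matrices, or of an inverse, can be computed exactly with $O(n\ell)$ bits and $n^{O(1)}$ calls.*

*Proof.* Products are immediate. For inverses, Cramer's rule and scaling reduce the task to the determinant of an integer matrix $Z$. This determinant has $O(n\ell)$ bits. Modulo a prime between $n+1$ and $n^{O(1)}$, compute $\operatorname{tr}Z^i$ for $i\le n$ by applying $Z$ repeatedly to the coordinate vectors. Newton's identities then give $\det Z$ modulo that prime, using $O(n\log n)$ bits. Combine the residues for $O(n\ell)$ primes successively by the Chinese remainder theorem. □

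### The algorithm

**Algorithm 1.**

Step 0. Choose $\nu\in(0,1/100]$ and a power of two $\eta\le1/2$. Set $X=I$ and $s=1$.

Step 1. Measure $Y$ with $\|Y-AX\|\le\nu\eta/4$. Set $\hat A=YX^{-1}$ and $s:=\eta s$. If $s\le\varepsilon/10$, go to Step 4.

Step 2. Set $X=(\hat A+sI)^{-1}$. If values are unavailable, go to Step 1.

Step 3. Write $A'=A+s^2I$. From values in the directions $X(e_i\pm e_l)$, obtain by polarization a matrix $Z$ with $\|Z-X^TA'X\|\le\nu$. For each coordinate vector $e$, start from $x=XZ^{-1}X^Te$. For $\sigma=1,\frac12,\frac14,\dots,s$, perform

$$x:=x-(\hat A+\sigma I)^{-1}\tilde r,\tag{3.1}$$

where $\tilde r$ is a measurement of $r=A'x-e$ with error at most $\nu\sigma/s$. Take the $n$ resulting vectors as the columns of the new $X$. Set $s:=s^2$ and go to Step 1.

Step 4. Start from $x=0$. Repeat $\lceil\log_2(1/s)\rceil$ times the update $x:=x-(\hat A+sI)^{-1}(\bar g+sx)$, where $\bar g$ is an average of answers with $\|\bar g-g(x)\|\le\nu\|g(x)\|$. Output $x$.

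**Remark i.** For the parameters used below, $s$, $\nu$ and $\eta$ are at least $\varepsilon^{O(1)}$. All vectors, matrices and inverses that occur have norm at most $\varepsilon^{-O(1)}$. We round each intermediate result to absolute precision $\varepsilon^{C_0}$, for a large constant $C_0$, so each stored number has $O(\ell)$ bits. The estimates of Section 4 have enough slack to absorb these errors, which we omit from the formulas.

## 4. Convergence analysis

**Lemma 4.1.** *Suppose that the measurements have the stated accuracies, and that $\nu=1/n$ if Step 3 is used. Then, on entering Step 1,*

$$\|(A+sI)X-I\|\le\tfrac12.\tag{4.1}$$

*The vector measured in (3.1) satisfies $\|Ax\|\le2\sigma/s$, and the output satisfies $f(x)-f^*\le\varepsilon$.*

*Proof.* Initially (4.1) holds because $\|A\|\le1/2$. Given (4.1), and before $s$ is updated,

$$\|(\hat A-A)(A+sI)^{-1}\|=\|(Y-AX)((A+sI)X)^{-1}\|\le\nu\eta/2.$$

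Since $\|(A+sI)(A+\eta sI)^{-1}\|\le1/\eta$, after the update we have $\|(\hat A-A)(A+\sigma I)^{-1}\|\le\nu$ for all $\sigma\ge s$. Hence

$$(\hat A+\sigma I)^{-1}=(A+\sigma I)^{-1}J_\sigma,\qquad\|J_\sigma-I\|\le2\nu.\tag{4.2}$$

In particular, Step 2 restores (4.1).

Consider Step 3, and put $N=Z-X^TA'X$. From $(A+sI)^2\preceq2A'$ we get $X^TA'X\succeq\frac12J_s^TJ_s$, so $\|Z^{-1}\|\le3$. Let

$$y^*=X^{-1}(A')^{-1}e=J_s^{-1}(A+sI)(A')^{-1}e,\qquad y=Z^{-1}X^Te=y^*-Z^{-1}Ny^*.$$

Then $\|y\|\le1.1/s$. The initial residual satisfies $X^Tr=-Ny$, that is, $r=-(A+sI)J_s^{-T}Ny$. Thus the quantity $w=\|(A+sI)^{-1}r\|$ starts below $2\nu/s$.

We claim that $\|r\|\le\sigma/s$ before the update with parameter $\sigma$. This holds for $\sigma=1$. Assume it for $\sigma$. Then $\|Ax\|\le\|r\|+1\le2\sigma/s$, and $d=J_\sigma\tilde r-r$ has norm at most $4\nu\sigma/s$. The new residual is

$$r_+=(\sigma-s^2)(A+\sigma I)^{-1}r-A'(A+\sigma I)^{-1}d.$$

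It follows that

$$w_+\le w+4\nu/s,\qquad\|r_+\|\le\sigma w+4\nu\sigma/s.$$

There are $O(\ell)=o(\sqrt n)$ updates, so $w\le1/(4s\sqrt n)$ throughout. Therefore $\|r_+\|\le\sigma/(3s\sqrt n)$, which proves the claim. After the last update, each column has residual at most $1/(3\sqrt n)$. This gives (4.1) with $s^2$ in place of $s$.

In Step 4, let $r=g(x)+sx$. Since $x=(A+sI)^{-1}(r+Ax^*)$, we have $s\|x\|\le\|r\|+s$ and $\|g(x)\|\le2\|r\|+s$. By (4.2),

$$\|r_+\|\le2\nu\|r\|+2\nu\|g(x)\|\le6\nu\|r\|+2\nu s.$$

At termination, $\|r\|\le s$, $\|x\|\le2$ and $\|g(x)\|\le3s$. By (2.3), $f(x)-f^*\le g(x)^T(x-x^*)\le9s\le\varepsilon$. □

**Theorem 4.1. (Upper Bounds)** *Let $\delta\le1$ and $f\in\mathcal Q_n$. Algorithm 1 can be implemented to succeed with probability $1-o(1)$ using any of the following resources:*

*(a) $O(n^2\ell)$ bits and $O(n\ell)$ queries to the gradient oracle;*

*(b) $O(n\ell^2)$ bits and $n^{O(\sqrt K)}$ queries to the gradient oracle;*

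*(c) $O(n\ell^2)$ bits and $n^{O(\log K)}$ queries to the value oracle.*

*Proof.* By (4.1), $\|AX\|\le3/2$. Together with Lemma 4.1, this supplies the bounds $\beta$ needed in Lemma 3.1. Each average in Step 4 needs $O(\nu^{-2})$ answers.

(a) Take $\nu=1/100$ and $\eta=1/2$, and store the matrices. Average $N$ answers for each column. Apart from negligible bias, $Y-AX$ is a standard Gaussian matrix times a diagonal matrix of norm at most $2/\sqrt{nN}$. The Gaussian factor has norm at most $4\sqrt n$ with probability at least $1-e^{-n}$. So a constant $N$ suffices, and there are $O(\ell)$ rounds.

(b), (c) Take $\nu=1/n$. In (b), choose $\eta$ within a factor two of $n^{-\sqrt K}$, which gives $O(\sqrt K)$ rounds. In (c), choose $\eta$ within a factor two of $1/n$. Then $\log(1/s)$ at least doubles in each round, which gives $O(\log K)$ rounds.

We first make the measurements reproducible. Group those of Steps 1 and 3 into $O(\ell^2)$ successive layers: one for each $Y$, one for each $Z$, and one for each value of $\sigma$ in each execution of Step 3. A layer contains $O(n^2)$ scalars. Round them down to a grid whose mesh is the required entrywise accuracy. Shift the grid by an independent uniform element of $\{0,n^{-6},\dots,1-n^{-6}\}$ times the mesh.

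Define the *ideal computation* by rounding the exact scalars in this way. Given the earlier shifts, the exact scalars of a layer are fixed. With probability $1-O(\ell^2n^{-4})$, no scalar in any layer lies within $n^{-6}$ meshes of its grid. On this event, every estimate accurate to $n^{-6}$ meshes rounds to the ideal value. By Lemma 3.1, such an estimate costs $n^{O(1)}\eta^{-2}$ queries.

Now store no matrix, and recompute each entry when it is needed. An entry of the new $\hat A$ is obtained from the previous $\hat A$ by a bounded nesting of products, inverses, measurements and the loop (3.1). That loop is run for one column at a time. By Lemma 3.2, if $c_j$ and $M_j$ are the queries and memory needed for an entry in round $j$, then

$$c_{j+1}\le n^{O(1)}(c_j+\eta^{-2}),\qquad M_{j+1}\le M_j+O(n\ell).$$

Step 4 needs $n^{O(1)}$ entries, so the stated bounds follow. The total number of estimates is $e^{o(n)}$. Hence, with probability $1-o(1)$, all are accurate and every recomputation agrees with the ideal computation. Otherwise we halt upon overflow or a singular matrix. □

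## 5. Lower bounds for all low-memory methods

Our hard matrix is a sum of independent random matrices on widely separated scales. Learning about one scale requires queries that nearly lie in the kernel of the preceding one. We show that an algorithm with little memory must keep producing such vectors anew, at a polynomial cost each. These costs multiply across the scales.

### Finding many approximate null vectors

Set

$$q=\lceil n^{\gamma/10}\rceil,\qquad k_0=\lfloor n^{1-\gamma/2}\rfloor,$$

and let $m$ be an integer with $n^{1-\gamma/100}/4\le m\le n/2$. Put

$$D=\operatorname{diag}(d_1,\dots,d_n)=\operatorname{diag}(1/m,2/m,\dots,1,0,\dots,0),\qquad B=O^TDO,$$

where $O$ is a Haar orthogonal matrix. Call a subspace *flat* if $y^TBy\le n^{-10}\|y\|^2$ on it.

**Lemma 5.1.** *Let $1\le k\le k_0$, $t=qk$, and $0<\alpha\le n^{-20}$ with $\log(1/\alpha)\le n^{\gamma/20}$. There is a randomized procedure with access to $B$ that serves up to $t$ requests. It discloses an increasing subspace $V$ and a matrix $\tilde B$, both initially zero, and has the following properties.*

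*(a) After a request $x\notin V$, we have $\operatorname{dist}(x,V)\le\alpha\|x\|$. At all times,*

$$\|\tilde B-(B-P_{V^\perp}BP_{V^\perp})\|\le n\alpha.$$

*(b) If the requests depend only on the disclosed data and on independent randomness, then the final $V$ contains a flat subspace of dimension $k$ with probability at most $\exp(-km/(20q^2))$.*

*Proof.* **The procedure.** Maintain a subspace $W\supseteq V$, with a basis whose vectors are within $\alpha$ of an orthonormal basis of $W$. We will have $\dim W\le2t\le n/2$. All coefficients are rounded to the grid $\alpha^2\mathbb Z\cap[-\alpha^{-2},\alpha^{-2}]$.

To *append* a vector $y$ with $\|y\|\le n$ and $\operatorname{dist}(y,W)\ge\alpha$, express $(y-P_Wy)/\operatorname{dist}(y,W)$ in terms of $y$ and the current basis. The coefficients are at most $2n/\alpha$ in absolute value. Round them and add the resulting vector to the basis. Rounding moves the vector by at most $\alpha$ and leaves the coefficient of $y$ nonzero. The new span is exactly $W+\mathbb Ry$, so errors do not accumulate.

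The $i$th request $x$ is served in three steps.

1. Choose a unit vector $e\perp W$ with $x\in W+\mathbb Re$. Draw a standard Gaussian vector $\xi$ conditioned on $\|P_{W^\perp}\xi\|\ge1$ and $\|\xi\|\le n$, an event of probability at least $1/2$. Append $\omega_i=\|P_{W^\perp}\xi\|e+P_W\xi$.
2. Express $P_{V^\perp}x/\|P_{V^\perp}x\|$ in the basis of $W$ and round its coefficients. Call the result $v_i$, and add it to $V$.
3. If $\operatorname{dist}(Bv_i,W)\ge\alpha$, append $Bv_i$ and record $y_i=Bv_i$. Otherwise record only $y_i=P_WBv_i$.

Each $v_i$ is within $\alpha$ of the unit vector it approximates, which is orthogonal to the earlier $v_l$. This gives the distance bound in (a), and shows that the matrix $[v_i]$ has singular values in $[1/2,2]$. Let $\hat B=[y_i][v_i]^+$, using the pseudoinverse. Then $\|\hat B-BP_V\|\le2\sqrt t\,\alpha$. So $\tilde B=\hat B+\hat B^T-P_V\hat B$ satisfies (a).

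**Reduction to Gaussian vectors.** Add arbitrary requests if necessary, so that there are exactly $t$. We claim that, given the recorded history and $O|_W$, the matrix $O$ is uniform among the orthogonal maps with that restriction.

In step 1 we condition additionally on the image of the known vector $e$, which preserves the claim. In step 3, the vector $OBv_i=DOv_i$ is already determined, and hence so are $P_WBv_i$ and $\operatorname{dist}(Bv_i,W)$. If nothing is appended, nothing new is learned. Otherwise we learn the preimage of a determined unit vector orthogonal to $OW$, and this preimage is added to $W$. The claim is again preserved.

Consequently $Oe$ in step 1 is conditionally uniform on the unit sphere of $(OW)^\perp$. The conditional density of $O\omega_i$ is therefore at most twice the standard Gaussian density. Thus

$$\Omega=[O\omega_1,\dots,O\omega_t]$$

has density at most $2^t$ times that of a standard Gaussian matrix. Also $\|\Omega\|\le n^2$.

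**A finite list of polynomials.** Suppose that $V$ contains a flat subspace of dimension $k$. Express an orthonormal basis of it in terms of the $v_i$, and round the coefficients. We obtain $X=[v_i]C_1$ with least singular value at least $1/2$, whose columns satisfy $x^TBx\le4n^{-10}$. Since $d_l\ge1/m$ for $l\le m$,

$$\text{the first $m$ rows of $OX$ have Frobenius norm at most }2n^{-4}.\tag{5.1}$$

Call the list of all rounded coefficients, together with the decisions in step 3, a *program*. It contains at most $10t^2$ coefficients. Hence there are at most $\exp(50t^2\log(1/\alpha))$ programs.

A program determines $C_1$ and $t\times t$ matrices $C_0,N$, with $N$ strictly upper triangular, such that

$$[v_i]=[\omega_i]C_0+B[v_i]N.$$

If $\Omega_l$ is the $l$th row of $\Omega$, the $l$th row of $OX$ is therefore

$$\Omega_l\,\Pi(d_l),\qquad\Pi(\zeta)=C_0(I-\zeta N)^{-1}C_1.$$

By (5.1), the last $n-m$ rows of $OX$ have least singular value at least $1/4$. So we need only consider programs for which $\Pi(0)$ has least singular value at least $1/(4n^2)$.

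**The probability for one program.** Fix such a program, and let the columns of $U$ be an orthonormal basis of the range of $\Pi(0)$. As $\det(I-\zeta N)=1$,

$$\Delta(\zeta):=\det(U^T\Pi(\zeta))=\det\begin{pmatrix}I-\zeta N&-C_1\\U^TC_0&0\end{pmatrix}.$$

Thus $\deg\Delta\le t$ and $|\Delta(0)|\ge(4n^2)^{-k}$. By (2.5) with $r=1/(3q)$, the set

$$\{\zeta\in[0,1]:|\Delta(\zeta)|>\tfrac12e^{-k}|\Delta(0)|\}$$

has measure at least $1/(9q^2)$. It is a union of at most $t+1$ intervals. Hence it contains at least $m/(9q^2)-t-1\ge m/(18q^2)$ of the points $d_1,\dots,d_m$.

At such a point, $\det(\Pi^T\Pi)\ge\Delta^2$. For a standard Gaussian row $\Omega_l$, the density of $\Omega_l\Pi(d_l)$ is therefore at most $2(4en^2)^k$. The probability that it lies in $[-2n^{-4},2n^{-4}]^k$ is at most $2(16e/n^2)^k\le e^{-k}$. The rows of a standard Gaussian matrix are independent. Summing over programs, the probability in (b) is at most

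$$2^t\exp\Big(50t^2\log(1/\alpha)-\frac{km}{18q^2}\Big).$$

Since $q^4k_0\log(1/\alpha)=O(n^{1-\gamma/20})=o(m)$, this proves (b). □

### The hard instance

Let $p\ge1$ be an integer, $T=n^p$, and $(nT)^{-a}\le\delta\le1$. We assume, for a sufficiently large constant $C_*$, that

$$K\ge C_*p^2\ \text{ (gradient oracle)},\qquad K\ge C_*^{\,p}\ \text{ (value oracle)}.\tag{5.2}$$

Put

$$L_1=\lceil20p/\gamma\rceil,\qquad L_2=\lceil20/\gamma\rceil,\qquad L=L_1+L_2+1,$$

$$m=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad\theta=\frac{\delta}{nT},\qquad\mu=16\varepsilon.$$

Then $L\le K$, so $m$ is admissible in Lemma 5.1. Define weights $w_j$ and sensitivities $u_j$ by

$$w_1=\tfrac18,\qquad u_{j+1}=\frac{w_j}{n^{12}T},\qquad\theta u_j=\begin{cases}w_j&\text{(gradient oracle)},\\ \sqrt{w_j}&\text{(value oracle)}.\end{cases}$$

With $\vartheta=\theta/(n^{12}T)=n^{-O(p)}$, this means $w_{j+1}=\vartheta w_j$ or $w_{j+1}=(\vartheta w_j)^2$, respectively. Hence $u_{L+1}\ge\vartheta^{L+1}$ or $u_{L+1}\ge\vartheta^{2^{L+1}}$. In both cases (5.2) gives

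$$20\sqrt\mu\le u_{L+1}.\tag{5.3}$$

Let $B_1,\dots,B_L$ be independent copies of $B$, and set

$$A=\mu I+\sum_{j=1}^Lw_jB_j,\qquad F(x)=\tfrac12x^TAx-\mu e_1^Tx.$$

We have $\|A\|\le1/2$, $\|x^*\|=\|\mu A^{-1}e_1\|\le1$ and $|\min F|\le\mu/2$. So $F$ is the regularization of a member of $\mathcal Q_n$.

For the analysis, replace $\|g(x)\|$ in (2.4) by

$$h(x)=\max\{\|g(x)\|,\mu/4\},$$

and call the result the *modified oracle*. For its queries $x_1,\dots,x_T$, put $z_i=x_i/h(x_i)$. Then

$$\|Az_i\|\le5,\qquad\|z_i\|\le5/\mu.\tag{5.4}$$

For a time interval $\mathcal I$, let $Z_{\mathcal I}$ have columns $z_i$, $i\in\mathcal I$, and define

$$\Phi_j(\mathcal I)=\log_2\det(I+u_j^2Z_{\mathcal I}Z_{\mathcal I}^T),\qquad\Lambda=2+\log_2\Big(1+\frac{25T}{\theta^2\mu^2}\Big)=O(K\log n).$$

The function $\Phi_j$ is monotone and subadditive under unions of intervals. Each singular value of $Z_{\mathcal I}$ contributes at most $\Lambda$ to it. We write $\sigma_k$ for the $k$th largest singular value.

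**Lemma 5.2.** *Fix $j\le L$, $1\le k\le k_0$, a time $i_0$ and a memory state. Start an algorithm in that state at time $i_0$, with the modified oracle. With probability at least $1-2\exp(-km/(40q^2))$, every interval $\mathcal I=[i_0,i_1]\subseteq[1,T]$ with $\Phi_j(\mathcal I)\le qk$ satisfies*

$$\sigma_k(Z_{\mathcal I})<\frac1{u_{j+1}\sqrt n},\qquad\Phi_{j+1}(\mathcal I)\le k\Lambda.\tag{5.5}$$

*Proof.* The second inequality follows from the first, because $n\log_2(1+1/n)\le2$.

Alongside the algorithm, run the procedure of Lemma 5.1 for $B_j$, with $t=qk$ and $\alpha=\theta^2\mu^2n^{-20}$. At a query $x$, compute $\hat g,\hat F,\hat h$ from the formulas for $g,F,h$ with $B_j$ replaced by $\tilde B$. Put $d=u_j\operatorname{dist}(x,V)$. If $d>4\hat h$, submit $x$ as a request and recompute these quantities. Stop if a $(t+1)$st request is needed.

By Lemma 5.1(a) and (5.4),

$$|\hat h-h|\le\|\hat g-g\|\le\theta(d+h).\tag{5.6}$$

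For the value oracle, we also have

$$|\hat F-F|\le\tfrac12w_j\operatorname{dist}(x,V)^2+\tfrac12n\alpha\|x\|^2\le\theta^2(d^2+h^2).\tag{5.7}$$

By (5.6), a query that triggers no request has $d\le5h$. A query that triggers one has $d\ge3h$ beforehand, and $d\le u_j\alpha\|x\|\le h/n$ afterwards.

**Counting requests.** Let $y_1,y_2,\dots$ be the vectors $u_jz_i$ at the queries that trigger requests. When $y_r$ arrives, there is a unit vector $e\perp V$ with $e^Ty_r\ge3$ and $|e^Ty_l|\le1/n$ for $l<r$. With $S=I+\sum_{l<r}y_ly_l^T$, we get

$$y_r^TS^{-1}y_r\ge\frac{(e^Ty_r)^2}{e^TSe}\ge1.$$

Each request thus at least doubles $\det S$. The procedure therefore does not stop during an interval with $\Phi_j(\mathcal I)\le t$.

**Failure produces a flat subspace.** Suppose that such an interval violates the first inequality in (5.5). A unit vector $y$ in the leading $k$-dimensional left singular subspace of $Z_{\mathcal I}$ can be written as $Z_{\mathcal I}c$ with $\|c\|\le u_{j+1}\sqrt n$. Every column of $Z_{\mathcal I}$ is within $5/u_j$ of the final $V$. Using (5.4) and $u_j\ge w_j$, we obtain

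$$y^TB_jy\le\frac{\|Ay\|}{w_j}\le\frac{5\sqrt T\|c\|}{w_j}\le n^{-11},\qquad\operatorname{dist}(y,V)\le\frac{5\sqrt T\|c\|}{u_j}\le n^{-11}.$$

The projection of this subspace onto $V$ is flat for $B_j$ and has dimension $k$. Let $E$ be the event that $V$ contains such a subspace.

**Change of measure.** Let $\mathbb P$ be the law of this experiment. Let $\mathbb Q$ be its law when the Gaussian answers are generated from $(\hat g,\hat F,\hat h)$ instead. Under $\mathbb Q$, the requests depend on $B_j$ only through the disclosed data. Lemma 5.1 gives $\mathbb Q(E)\le\exp(-km/(20q^2))$.

For the densities $\phi_1$ of $N(b,\varsigma^2)$ and $\phi_0$ of $N(0,1)$, with $\varsigma^2<2$,

$$\int\frac{\phi_1^2}{\phi_0}=\big(1-(\varsigma^2-1)^2\big)^{-1/2}\exp\frac{b^2}{2-\varsigma^2}.$$

Since $d\le5h$ whenever an answer is given, (5.6) and (5.7) show that the variance ratios are $1+O(\theta)$. The standardized mean shifts have squared norm $O(n\theta^2/\delta^2)$. So each answer multiplies the second moment of the likelihood ratio by at most $\exp(O(n\theta^2/\delta^2))$. Over $T$ answers, that moment is at most $2$. By Cauchy–Schwarz, $\mathbb P(E)\le\sqrt{2\mathbb Q(E)}$. □

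**Theorem 5.1. (Lower Bounds)** *Let $T=n^p$, $(nT)^{-a}\le\delta\le1$, $K\le n^{\gamma/100}$ and $M\le n^{2-\gamma}$, and assume (5.2). On the random instance above, every $M$-bit algorithm making fewer than $T$ queries attains $f(x)-f^*\le\varepsilon$ with probability $o(1)$.*

*Proof.* Pad the run and regard the output as query $T$. Consider first the modified oracle, and put $\rho=\lceil n^{\gamma/20}\rceil$. Then $\rho\Lambda\le q$.

Apply Lemma 5.2 with $k=k_0$ to all $j\le L_1$, all starting times and all $2^M$ states, using the same seed and noise variables for these runs. Since $k_0m/q^2$ is at least a constant times $n^{2-0.71\gamma}$, the total failure probability is at most

$$2LT\,2^M\exp\Big(-\frac{k_0m}{40q^2}\Big)=o(1).$$

Outside this event, the implication of Lemma 5.2 holds for every interval of the actual run.

The $T$ singletons each have $\Phi_1\le\Lambda\le qk_0$. Suppose that $[1,T]$ is partitioned into $N$ intervals with $\Phi_j\le qk_0$, where $j\le L_1$. Each has $\Phi_{j+1}\le k_0\Lambda$. Merging them in groups of $\rho$ gives $\lceil N/\rho\rceil$ intervals with $\Phi_{j+1}\le qk_0$. As $\rho^{L_1}\ge T$,

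$$\Phi_{L_1+1}([1,T])\le qk_0.$$

From here on only the initial state is involved, so no union over states is needed. For $r=0,\dots,L_2$, apply Lemma 5.2 with $i_0=1$, $j=L_1+1+r$ and $k=\lceil k_0/\rho^r\rceil$. The inequality $k\Lambda\le q\lceil k/\rho\rceil$ carries the hypothesis from each level to the next. The total failure probability is again $o(1)$. At level $L$ we have $k=1$. By (5.3) and (5.5), with probability $1-o(1)$,

$$\|z_i\|<\frac1{20\sqrt\mu}\qquad(1\le i\le T).\tag{5.8}$$

The common kernel $\mathcal N$ of $B_1,\dots,B_L$ has dimension at least $n/2$ and a rotation-invariant law. So $\|P_{\mathcal N}e_1\|\ge1/2$ with probability $1-o(1)$. Assume this and (5.8).

A query with $\|g(x)\|<\mu/4$ would have $\|x\|\ge1/4$, because $P_{\mathcal N}g(x)=\mu P_{\mathcal N}(x-e_1)$. Then $\|x\|/h(x)\ge1/\mu$, contrary to (5.8). Hence the modified and original oracles produce the same run.

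Finally, $f^*\le F(P_{\mathcal N}e_1)\le-\mu/8$. By (2.3), a successful output has $F(x)\le-\mu/16$. This implies $\|x\|\ge1/16$ and $x^TAx\le2\mu\|x\|\le32\mu\|x\|^2$. Since $\|A\|\le1/2$,

$$h(x)\le\|Ax\|+\mu\le(4\sqrt\mu+16\mu)\|x\|\le20\sqrt\mu\,\|x\|.$$

This also contradicts (5.8). □

*Proof of Theorem 2.1.* The upper bounds follow from Theorem 4.1, as $n\ell^2=o(n^{1+\gamma})$. For the lower bounds, take the largest $p$ allowed by (5.2) in Theorem 5.1. By averaging, each algorithm succeeds with probability $o(1)$ on some fixed $f\in\mathcal Q_n$. □

**Corollary 5.1.** *The lower bounds of Theorem 2.1 hold, with adjusted constants, for algorithms that must succeed whenever the $i$th answer satisfies (2.2) with*

$$\tau_i=(ni)^{-a}\|g(x_i)\|^2.$$

*For gradients alone, one may further require that $x_i-\tilde g$ solve (2.1) with error at most $\tau_i$.*

*Proof.* Use Theorem 5.1 with $a+1$ in place of $a$ and $\delta=\frac12(nT)^{-a/2}$. Except with probability $3Te^{-n/2}=o(1)$, all answers have $\|\xi\|\le2\sqrt n$ and $|\xi_0|\le\sqrt n$. They then satisfy $\|\tilde g-g\|^2\le\tau_i$ and $|\tilde F-F|\le\tau_i$. Replace any other answer by the exact one. The Hessian of the subproblem is at most $2I$, so its error at $x_i-\tilde g$ is at most $\|\tilde g-g\|^2$. □

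**Remark ii.** Inexactness is essential. If $\delta=0$, Algorithm 1 with $\eta$ just below $\varepsilon/10$ needs one round and no averaging, so it uses $n^{O(1)}$ queries and $O(n\ell^2)$ bits. Also, the value oracle has independent errors in $\tilde g$ and $\tilde F$. An inner solver that reports the exact value of $f$ at its approximate proximal point, as the formulas in [19] do in exact arithmetic, reveals more than (2.2). Our lower bound does not cover that additional information.

## 6. Conclusion

For convex quadratics with Gaussian relative errors, we have determined the complexity of methods with between $n^{1+\gamma}$ and $n^{2-\gamma}$ bits, up to constant factors in the exponent and for the accuracies in Theorem 2.1. No such method has a query bound polynomial in $n$ and $\log(1/\varepsilon)$, whereas a method that stores matrices does. Function values lower the exponent from order $\sqrt K$ to order $\log K$. The reason is that the value error in (2.2) is of the order of the square of the gradient error, so one round of Algorithm 1 can square the scale $s$.

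Algorithm 1 establishes the complexity and is not proposed as a practical solver. It remains open whether a simple CG recurrence can obtain the same gain from function values, and whether the low-memory upper bounds extend to adversarial errors or to general nonsmooth convex functions.
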